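# Nearly Tight Approximation Bounds for Top-K Product Design from Tagging Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tag Maximization problem of Das, Das and Hristidis asks for new products that maximize the expected number of desirable tags, where each of the $z$ tags is predicted by a Naive Bayes Classifier. They showed that the problem is NP-complete and gave an approximation algorithm whose ratio is linear in $z$. We show that the best polynomial-time ratio on boolean datasets is $z/(\log z)^{1+o(1)}$, for inputs of size $N$ with $z\ge\log N$, assuming the randomized Exponential Time Hypothesis (ETH). Specifically, (a) a deterministic algorithm achieves ratio $O(z\log\log z/\log z)$ at every rank of the top-$k$ list, and (b) under ETH, for some constant $C$, no polynomial-time algorithm achieves ratio $z/(\log z\,(\log\log z)^C)$. When the classifiers have bounded weights, the best ratio is $\Theta(z/\log N)$ under Gap-ETH. The lower bound also applies to logit-based product design and to maximum feasible subsystems of linear inequalities over nonnegative variables.

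**Keywords:** collaborative tagging, product design, naive Bayes, hardness of approximation

## 1. Introduction

**Motivation:** Tags attached to existing products record which combinations of features customers find `reliable` or `lightweight`. A designer can train one classifier per tag and then search for a combination that is likely to receive many desirable tags. Tag vocabularies are large, so it matters how the quality of an efficient search degrades as the number of tags grows.

**Tag Maximization Problem:** Das, Das and Hristidis [2013] formalized this task for Naive Bayes Classifiers and showed that it is NP-complete. Their algorithm PA splits the $z$ desirable tags into groups of constant size $z'$. Its guarantee is a fraction $z'/(z(1+\epsilon))$ of the optimum. This saves only a constant factor over the ratio $z$ obtained by optimizing each tag separately.

The same objective, a sum of logistic functions over the boolean cube, was later studied by Akchen and Mišić [2021]. The strongest lower bounds we know for such objectives are inherited from Independent Set. They have the form $z^{1-\epsilon}$ [Håstad 1999] or, under a stronger assumption, $z/2^{(\log z)^{3/4+\epsilon}}$ [Khot and Ponnuswami 2006]. Thus the best possible saving over the ratio $z$ could have been anywhere from a constant to about $2^{(\log z)^{3/4}}$. We show that under ETH it is $\log z$, up to powers of $\log\log z$.

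**Novelty, Technical Challenges and Approaches:** Our lower bound does not pass through Independent Set. We start from a formula with $\nu$ clauses and create $2^{\nu/\mathrm{polylog}\,\nu}$ tags, of which only $O(\nu)$ can be attracted if the formula is far from satisfiable. Attributes stand for partial assignments, which are composed of short pieces called labels. Each tag asks for some partial assignment of its own to be switched on, and it objects to a random set of labels.

A product that uses many labels draws objections from almost all tags. A product that uses few labels cannot supply many tags with partial assignments. The main difficulty is to prove the second statement for polynomially many labels while keeping the total length of an assignment linear in $\nu$. We do so with blocks of polylogarithmic size and a container argument.

For the upper bound we need groups of logarithmic size, which PA cannot process in polynomial time. We instead solve a continuous version of each sub-problem through $2^{O(z')}$ linear programs. Independent rounding can lose a power of the largest classifier weight $W$. We show that using the binary digits of the fractional solution as products loses only $O(\log(2+W))$.

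**Summary of Contributions:** Let $N$ be the input size and suppose that $z\ge\log N$.

- Under ETH, no polynomial-time algorithm has ratio $z/(\log z\,(\log\log z)^C)$, for some constant $C$. This holds for boolean datasets with smoothed classifiers and $W\le2$, even if some product attracts 99% of the tags in expectation (Theorem 3.1).
- A deterministic polynomial-time algorithm has ratio $O(z\log(2+W)/\log N)$, which is always $O(z\log\log z/\log z)$. The guarantee extends to each of the top $k$ ranks (Section 4).
- Under Gap-ETH, no polynomial-time algorithm has ratio $o(z/\log N)$. For bounded weights our algorithm is therefore optimal up to a constant factor (Theorem 3.1).

## 2. Problem Framework

We write $\log$ for the base-2 logarithm. A dataset is a boolean table with $n$ rows, attribute columns $A_1,\dots,A_m$, and columns $T_1,\dots,T_z$ for the desirable tags. Its size is $N=n(m+z)$. Tag $T_j$ is present in $n_j$ rows, where $0<n_j<n$, and $T_j'$ denotes its absence.

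The classifier for $T_j$ has prior $\Pr(T_j)=n_j/n$. If $c$ of the rows carrying $T_j$ have $A_i=a$, then
$$\Pr(A_i=a\mid T_j)=\frac{c+\alpha}{n_j+2\alpha},$$
and likewise for $T_j'$. The smoothing parameter $\alpha>0$ is any fixed rational number.

A product is a vector $o=(a_1,\dots,a_m)\in\{0,1\}^m$. Its log-odds for $T_j$ form an affine function,
$$\ell_j(o)=\log\frac{\Pr(T_j)}{\Pr(T_j')}+\sum_{i=1}^m\log\frac{\Pr(a_i\mid T_j)}{\Pr(a_i\mid T_j')}=\beta_j+\sum_{i=1}^m w_{ji}a_i. \tag{1}$$
Let $W=\max_{j,i}|w_{ji}|$. Every conditional probability is at least $\alpha/(n+2\alpha)$, so $W=O(\log N)$. The expected number of desirable tags is
$$\mathrm{score}(o)=\sum_{j=1}^z\Pr(T_j\mid o)=\sum_{j=1}^z\frac1{1+2^{-\ell_j(o)}}. \tag{2}$$

**TAG MAXIMIZATION PROBLEM:** *Given a dataset and $k\le 2^m$, find $k$ distinct products of highest score.*

Let OPT be the highest score. For $k=1$, an algorithm has *ratio* $\rho$ if its output has score at least $\mathrm{OPT}/\rho$. A randomized algorithm must achieve this with probability at least $2/3$.

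## 3. Complexity Analysis

Call an instance *favorable* if $z\ge\log N$, $W\le2$ and $\mathrm{OPT}\ge0.99z$.

**Theorem 3.1.** *The following hold for $k=1$, even for algorithms that need to work only on sufficiently large favorable instances.*

1. *Under ETH, there is a constant $C$ such that no randomized polynomial-time algorithm has ratio $z/(\log z\,(\log\log z)^C)$.*
2. *Under Gap-ETH, no randomized polynomial-time algorithm has ratio $o(z/\log N)$, even when $z\ge N^{1/(\log\log N)^3}$.*

Both hypotheses are taken in their randomized form. Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs in at most $\Delta$ clauses. Such a formula is *$\gamma$-far* if every assignment falsifies at least $\gamma\nu$ clauses. Gap-3SAT$(\gamma,\Delta)$ is the problem of distinguishing satisfiable formulas from $\gamma$-far ones.

- **ETH** says that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $q$ variables in time $O(2^{\delta q})$. We use a standard consequence: there are constants $\gamma,\Delta,c$ such that Gap-3SAT$(\gamma,\Delta)$ has no bounded-error algorithm with running time $2^{o(\nu/\log^c\nu)}$. This follows from sparsification [Impagliazzo et al. 2001], the PCP of quasi-linear size [Dinur 2007], and the linear-size reduction to bounded occurrence [Papadimitriou and Yannakakis 1991].
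- **Gap-ETH** [Dinur 2016; Manurangsi and Raghavendra 2017], in its bounded-occurrence form, says that for some $\gamma,\Delta,\delta>0$ there is no bounded-error algorithm for Gap-3SAT$(\gamma,\Delta)$ with running time $O(2^{\delta\nu})$.

We first divide the formula into blocks. We then reduce it to a system of linear inequalities, and finally realize that system by a dataset.

Throughout this section $\gamma\in(0,1)$, $\Delta\ge1$ and $\epsilon\in(0,1)$ are constants, and $\nu$ is sufficiently large in terms of them and of $\alpha$. The sampling rate $\eta\in[\nu^{-1/10},1]$ is a power of $1/2$.

### 3.1 Blocks and Labels

Set
$$b=\left\lceil\frac{720\Delta^2\ln^2\nu}{\eta\gamma^2}\right\rceil,\qquad \kappa=\frac{\eta\gamma\nu}{4\Delta b}=\Theta\!\left(\frac{\eta^2\nu}{\ln^2\nu}\right). \tag{3}$$

Partition the clauses into $\lceil\nu/b\rceil$ *clause blocks* of at most $b$ clauses each. Partition the at most $3\nu$ variables into *variable blocks* of at most $b$ variables each, subject to the following condition:

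> $(\ast)$ At most one variable of any variable block occurs in any given clause block.

A greedy placement into $\lceil3\nu/b\rceil+3\Delta b$ bins achieves this. When a variable is placed, fewer than $3\nu/b$ bins are full, and fewer than $3\Delta b$ bins hold a variable that shares a clause block with it. Discard the empty bins. Since $b^2=o(\nu)$, the total number $d$ of blocks of both kinds satisfies
$$\nu/b\le d\le5\nu/b. \tag{4}$$

A *label* of a variable block is an assignment to its variables. A *label* of a clause block is an assignment to the variables occurring in it that satisfies all of its clauses. Labels of different blocks are regarded as distinct. Each block has at most $8^b$ labels, so the total number of labels is $M\le d\,8^b$.

Two labels are *compatible* if they agree on their common variables. A *view* on a set $U$ of blocks is a set of pairwise compatible labels, one for each block of $U$. A set $\Lambda$ of labels *covers* $U$ if it contains a view on $U$.

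**Lemma 3.2.** *Suppose the formula is $\gamma$-far, and fix a set $\Lambda$ of at most $\nu^2$ labels. If $U$ contains each block independently with probability $\eta$, then $\Pr[\Lambda\text{ covers }U]\le e^{-\kappa}$.*

*Proof:* Let $F\subseteq\Lambda$ be a set of labels of clause blocks. For a variable block $v$, let $\Lambda_v(F)$ be the set of labels of $v$ in $\Lambda$ that are compatible with every member of $F$. Call $v$ *live* for $F$ if $\Lambda_v(F)\ne\emptyset$. For a label $\lambda$ of a clause block, define
$$\mathrm{load}_F(\lambda)=\sum_{v\text{ live}}\left(1-\frac{|\Lambda_v(F\cup\{\lambda\})|}{|\Lambda_v(F)|}\right).$$
Put $\theta=\gamma b/(4\Delta)$. Call a clause block *live* for $F$ if it has a label in $\Lambda$ of load at most $\theta$. Blocks of either kind that are not live are *dead*.

*Step 1: every $F$ has at least $\gamma\nu/(2\Delta b)$ dead blocks.* Let $D$ be the number of dead blocks. Form a random assignment by giving each live variable block $v$ a uniformly random label from $\Lambda_v(F)$, and each dead variable block an arbitrary label. For each live clause block $u$, fix a label $\lambda_u$ of load at most $\theta$.

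By $(\ast)$, the load of $\lambda_u$ equals the expected number of variables in live variable blocks on which $\lambda_u$ disagrees with the random assignment. At most $\Delta bD$ clauses lie in a dead clause block or contain a variable of a dead variable block. Any other clause lies in a live block $u$ and is satisfied by $\lambda_u$, so it can be falsified only through one of the disagreements just counted. Each disagreement affects at most $\Delta$ clauses. Taking expectations gives
$$\gamma\nu\le\Delta bD+\Delta\theta\lceil\nu/b\rceil\le\Delta bD+\gamma\nu/2,$$
as required.

*Step 2: if $\Lambda$ covers $U$, then there is an $F$ of size at most $L=3d\ln\nu/\theta$ for which every block of $U$ is live.* Fix a view $\psi\subseteq\Lambda$ on $U$. Start from $F=\emptyset$. While $\psi$ contains a clause-block label of load greater than $\theta$, add that label to $F$. Consider the potential
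$$\Phi(F)=\sum_{v\text{ live}}\bigl(1+\ln|\Lambda_v(F)|\bigr)\in[0,\,3d\ln\nu].$$
If a set $\Lambda_v(F)$ shrinks from size $q\ge1$ to size $q'\ge1$, its term drops by $\ln(q/q')\ge1-q'/q$. If it becomes empty, its term drops by at least 1. So adding a label lowers $\Phi$ by at least the load of that label, and the process stops with $|F|\le L$.

At that point the clause blocks of $U$ are live by the stopping rule. The variable blocks of $U$ are live because their labels in $\psi$ are compatible with $F\subseteq\psi$.

*Step 3: union bound.* By (3) and (4), the number of sets $F\subseteq\Lambda$ of size at most $L$ is at most
$$(\nu^2+1)^L\le\exp\!\left(\frac{9d\ln^2\nu}{\theta}\right)\le\exp\!\left(\frac{180\Delta\nu\ln^2\nu}{\gamma b^2}\right)\le e^{\kappa}.$$
For a fixed $F$, the set of dead blocks does not depend on $U$. By Step 1, $U$ avoids it with probability at most $(1-\eta)^{\gamma\nu/(2\Delta b)}\le e^{-2\kappa}$. The lemma now follows from Step 2. $\Box$

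### 3.2 Reduction of Gap-3SAT to Linear Inequalities

**Theorem 3.3.** *There is a constant $c_0=c_0(\epsilon)$ with the following property. Given a formula, $\eta$, and an integer $z$ with $\nu\le z\le e^{\kappa/2}$, a randomized algorithm running in time $2^{O(\eta\nu)}$ outputs a matrix $B\in\{-1,0,1\}^{z\times\mu}$, where $\mu=2^{\lceil31\eta\nu\rceil}\ge z$. With probability $1-o(1)$:*

1. *If the formula is satisfiable, some $x\in\{0,1\}^\mu$ has $(Bx)_j=1$ for at least $(1-\epsilon)z$ rows $j$.*
2. *If the formula is $\gamma$-far, every real vector $x\ge0$ has $(Bx)_j>0$ for at most $c_0\nu$ rows $j$.*

*Construction:* Let $p=\epsilon/(2d)$. For each $j\le z$, draw a set $U_j$ that contains each block with probability $\eta$, and a set $X_j$ that contains each label with probability $p$. All choices are independent.

The matrix has one column $(j',\psi)$ for each $j'\le z$ and each view $\psi$ on $U_{j'}$. Its entries are
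$$B_{j,(j',\psi)}=\begin{cases}1&\text{if }j'=j,\\-1&\text{if }j'\ne j\text{ and }\psi\cap X_j\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

By (3) and (4), $\ln z\le\kappa/2\le\eta d/8$. The Chernoff bound therefore shows that all $|U_j|\le2\eta d$, except with probability $ze^{-\eta d/3}=o(1)$. In the exceptional case we output the zero matrix.

Otherwise each $U_j$ has at most $8^{2\eta db}\le2^{30\eta\nu}$ views. Since $z\le2^{\eta\nu}$, there are at most $\mu$ columns, and we add zero columns to obtain exactly $\mu$. As $b=o(\eta\nu)$, the construction takes time $2^{O(\eta\nu)}$, with an absolute constant in the exponent.

*Proof of Part 1:* A satisfying assignment induces a set $\Lambda^*$ of $d$ pairwise compatible labels, one per block. For each $j$, set $x_{j,\psi}=1$ for the view $\psi\subseteq\Lambda^*$ on $U_j$. Set all other coordinates to zero.

Then $(Bx)_j=1$ whenever $X_j\cap\Lambda^*=\emptyset$. These $z$ events are independent, and each fails with probability at most $pd=\epsilon/2$. By Chebyshev's inequality, with probability $1-o(1)$ at most $\epsilon z$ of them fail.

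*Proof of Part 2:* Put
$$t=\left\lceil\frac{4\ln z}{p}\right\rceil,\qquad K=\left\lceil\frac{8\ln(M+1)}{p}\right\rceil.$$
Then $K=O(db/\epsilon)=O(\nu/\epsilon)$, and we choose $c_0$ so that $4K\le c_0\nu$. Also $t\le5\ln z/p\le10d^2/\epsilon\le\nu^2$. We show that two events are unlikely.

*(A) Some set of at most $t$ labels covers $U_j$ for $K$ indices $j$.* By Lemma 3.2, a fixed such set covers each $U_j$ independently with probability at most $e^{-\kappa}\le z^{-2}$. Since $K\ln z\ge\frac85t\ln(M+1)$,
$$\Pr[\mathrm A]\le(M+1)^t\,z^K\,z^{-2K}\le(M+1)^{-3t/5}=o(1).$$

*(B) Some set of exactly $t$ labels is disjoint from $X_j$ for $K$ indices $j$.* Since $t\ln M\le ptK/8$ and $K\ln z\le ptK/4$,
$$\Pr[\mathrm B]\le M^t\,z^K\,e^{-ptK}\le e^{-5ptK/8}=o(1).$$

It remains to show that (A) or (B) occurs whenever some $x\ge0$ has $4K$ positive rows. Let $s_j=\sum_\psi x_{j,\psi}$. Row $j$ is positive exactly when
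$$\sum_{j'\ne j}\ \sum_{\psi:\ \psi\cap X_j\ne\emptyset}x_{j',\psi}<s_j. \tag{5}$$
In particular, $s_j>0$ for such a row. Split the $4K$ positive rows into sets $J^-$ and $J^+$ of size $2K$, so that $s_j\le s_{j'}$ for all $j\in J^-$ and $j'\in J^+$.

Choose a uniformly random $K$-element subset of $J^+$. For each chosen $j'$, pick a view $\psi$ on $U_{j'}$ with probability $x_{j',\psi}/s_{j'}$. Let $\Lambda$ be the union of these views. For each $j\in J^-$, inequality (5) gives
$$\Pr[\Lambda\cap X_j\ne\emptyset]\le\sum_{j'\in J^+}\ \sum_{\psi:\ \psi\cap X_j\ne\emptyset}\frac{x_{j',\psi}}{2s_{j'}}<\frac12.$$
Hence some outcome $\Lambda$ is disjoint from $X_j$ for at least $K$ indices $j$. By construction it also covers $U_{j'}$ for $K$ indices $j'$. If $|\Lambda|\le t$, then (A) occurs. Otherwise any $t$ labels of $\Lambda$ witness (B). $\Box$

### 3.3 Reduction of Linear Inequalities to Tag Maximization

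The classifiers cannot be prescribed freely, because all of them are estimated from one table. The next lemma constructs the table.

**Lemma 3.4.** *Let $B\in\{-1,0,1\}^{z\times\mu}$, where $\mu\ge z$ is a sufficiently large power of two. In time $\mu^{O(1)}$ one can build a dataset with $z$ tags, $W\le2$ and $\log N=\Theta(\log\mu)$, such that:*

1. *If some $x\in\{0,1\}^\mu$ has $(Bx)_j=1$ for $R$ rows, then $\mathrm{OPT}\ge R-1$.*
2. *If every $x\ge0$ has $(Bx)_j>0$ for at most $R$ rows, then $\mathrm{OPT}\le R+1$.*

*Proof:* Let $H=\mu^2$ and $h=\log H$. Create $2h$ attributes for each column of $B$, and let $c(i)$ be the column belonging to attribute $i$. Then $m=2h\mu=o(H)$ and $z=o(H)$.

The table has $n=H^3+H^2$ rows. For each $j$, a separate group of $H^2$ rows carries tag $T_j$ and no other tag. The remaining rows are untagged.

In attribute column $i$, put $2^{B_{j,c(i)}}H$ ones in the group of $T_j$, for every $j$. Then put ones in untagged rows until the column has exactly $H^2+H$ ones. This is possible because $2zH\le H^2+H\le n-zH^2$.

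The resulting estimates are
$$\Pr(A_i=1\mid T_j)=\frac{2^{B_{j,c(i)}}H+\alpha}{H^2+2\alpha}=\frac{2^{B_{j,c(i)}}}{H}\bigl(1+O(1/H)\bigr),$$
$$\Pr(A_i=1\mid T_j')=\frac{H^2+H-2^{B_{j,c(i)}}H+\alpha}{H^3+2\alpha}=\frac1H\bigl(1+O(1/H)\bigr).$$
Both conditional probabilities of $A_i=0$ are $1-O(1/H)$. So attribute $i$ contributes $B_{j,c(i)}a_i+O(1/H)$ to (1), which gives $W\le2$. The prior odds are exactly $1/H$.

For a product $o$, let $x(o)_c$ be the number of attributes belonging to column $c$ that are set to 1. The total error $O(m/H)$ is at most 1, so
$$\bigl|\ell_j(o)-\bigl((Bx(o))_j-h\bigr)\bigr|\le1.$$

For Part 1, take the product with $x(o)=2hx$. Then $R$ tags have $\ell_j(o)\ge h-1$, and hence probability at least $1-2/H$. For Part 2, any product has $\ell_j(o)\le1-h$, and hence probability at most $2/H$, for all but at most $R$ tags. Both claims follow from $2z/H\le1$. $\Box$

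### 3.4 Proof of Theorem 3.1

Apply Theorem 3.3 with $\epsilon=1/200$ and $z=\lfloor e^{\kappa/2}\rfloor$, followed by Lemma 3.4. In time $2^{O(\eta\nu)}$ we obtain a dataset with
$$\log N=\Theta(\eta\nu),\qquad\log z=\Theta(\eta^2\nu/\log^2\nu).$$
With probability $1-o(1)$, a satisfiable formula gives a favorable instance, and a $\gamma$-far formula gives $\mathrm{OPT}\le c_0\nu+1$.

Suppose a polynomial-time algorithm has ratio $\rho$ on these favorable instances, where $z/\rho=\omega(\nu)$. Run it within its time bound, and accept if it returns a product of score greater than $c_0\nu+1$. After a constant number of repetitions, this solves Gap-3SAT with bounded error in time $2^{O(\eta\nu)}$. The constant in the exponent does not depend on $\eta$.

*Proof of Part 1:* Take $\eta=\Theta(\log^{-c-1}\nu)$. The running time is $2^{o(\nu/\log^c\nu)}$, and $\nu=\Theta(\log z\,(\log\log z)^{2c+4})$. With $C=2c+5$, the stated ratio satisfies $z/\rho=\omega(\nu)$. This contradicts ETH.

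*Proof of Part 2:* Take $\eta$ to be a constant so small that the running time is $O(2^{\delta\nu})$. Then $\log N=\Theta(\nu)$ and $\log z=\Theta(\log N/(\log\log N)^2)$, so $z$ lies in the stated range. A ratio $\rho=o(z/\log N)$ satisfies $z/\rho=\omega(\nu)$. This contradicts Gap-ETH. $\Box$

## 4. Approximation Algorithm

Our algorithm **DR** (Digit Rounding) keeps the grouping of tags used by PA, and solves each sub-problem in a different way.

To work with rational numbers, replace each coefficient in (1) by a rational of polynomial bit length within $1/(m+1)$ of it. Let $\tilde\ell_j$ be the resulting affine function on $[0,1]^m$, with weights $\tilde w_{ji}$. For a tag $j$ and a set $G$ of tags, define
$$f_j(x)=\min\{1,2^{\tilde\ell_j(x)}\},\qquad f_G(x)=\sum_{j\in G}f_j(x).$$
Since $|\tilde\ell_j(o)-\ell_j(o)|\le1$, every product $o$ satisfies
$$f_j(o)/4\le\Pr(T_j\mid o)\le2f_j(o). \tag{6}$$

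Let $\widehat W$ be the least power of two that is at least 1 and at least every $|\tilde w_{ji}|$. Put $S=\log(2\widehat W)$, so that $S+1\le3+\log(1+W)$. Let $P$ be a prime between $m+4$ and $2(m+4)$.

> **Algorithm DR (dataset, group size $z'$): top-1 approximate product**
>
> 1. Partition the tags into $\lceil z/z'\rceil$ groups of at most $z'$ tags. Perform Steps 2–4 for each group $G$.
> 2. Compute $\xi=\min\{0,\max_{j\in G}\max_o\tilde\ell_j(o)\}$. For each integer $u\in[\xi-z'-2,\ \xi]$ and each $q\in\{0,1,2,4,8,\dots\}^G$ with $\sum_jq_j\le4z'$, find a solution, if there is one, of
> $$x\in[0,1]^m,\qquad\tilde\ell_j(x)\ge u+\log q_j\quad\text{whenever }q_j>0.$$
> 3. Write each solution as $x=\sum_{s=1}^S2^{-s}y^s+2^{-S}r$, with $y^s\in\{0,1\}^m$ and $r\in[0,1]^m$. Here $y^s$ holds the $s$-th binary digits of $x$, and $1$ is written as $0.11\ldots$. Record $y^1,\dots,y^S$.
> 4. For each such $r$ and each polynomial $\pi$ of degree at most 3 over $\mathbb F_P=\{0,\dots,P-1\}$, record the product $y^0$ in which $y^0_i=1$ exactly when $\pi(i)<\lfloor Pr_i\rfloor$.
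> 5. Return the recorded product of highest score.

**Example 4.1.** Suppose $\tilde\ell_1(x)=Wx_1-\sqrt W$ with $W$ large, and $x_1=1/\sqrt W$. Then $f_1(x)=1$, but independent rounding gives an expected value of only about $1/\sqrt W$. One of the first $S$ binary digits of $x_1$ is 1, so Step 3 records a product with $f_1=1$. $\Box$

**Theorem 4.2.** *Let $G$ be a group, and let $V_G=\max_of_G(o)$.*

1. *Step 2 finds a point $x$ with $f_G(x)\ge V_G/4$.*
2. *For each point $x$ found, Steps 3 and 4 record a product $o$ with $f_G(o)\ge f_G(x)/(32(S+1))$.*

*Proof of Part 1:* Let $o^*$ attain $V_G$. We have $2^\xi\le V_G\le z'2^\xi$. So the integer $u=\lfloor\log(V_G/(2z'))\rfloor$ is among those tried, and it satisfies $V_G/(4z')<2^u\le V_G/(2z')$.

Set $q_j=0$ if $f_j(o^*)<2^u$. Otherwise let $q_j$ be the largest power of two with $q_j2^u\le f_j(o^*)$. Then $\sum_jq_j\le V_G/2^u<4z'$, so $q$ is also tried. The corresponding linear program is feasible, because $o^*$ satisfies it.

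Since $q_j2^u\le1$, every solution $x$ has $f_j(x)\ge q_j2^u$. The tags with $q_j=0$ contribute at most $z'2^u\le V_G/2$ to $f_G(o^*)$. Every other tag has $q_j2^u\ge f_j(o^*)/2$. Hence $f_G(x)\ge V_G/4$.

*Proof of Part 2:* Choose $\pi$ uniformly at random. The bits of $y^0$ are then 4-wise independent, and $|\mathbf E\,y_i^0-r_i|\le1/P$. Fix a tag $j$. As $P\ge m$, we have $\mathbf E\,\tilde\ell_j(y^0)\ge\tilde\ell_j(r)-\widehat W$.

Let $Y=\tilde\ell_j(y^0)-\mathbf E\,\tilde\ell_j(y^0)$, and let $\sigma^2$ be its variance. We claim that
$$\Pr[Y\ge-\widehat W]\ge1/16. \tag{7}$$

If $\sigma\le\widehat W$, Cantelli's inequality gives probability at least $1/2$. Suppose $\sigma>\widehat W$. The variable $Y$ is a sum of 4-wise independent centered terms, each bounded by $\widehat W$ in absolute value. Therefore $\mathbf EY^4\le3\sigma^4+\widehat W^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbf E|Y|\ge\sigma^3/(\mathbf EY^4)^{1/2}\ge\sigma/2$. Since $\mathbf EY=0$, the Cauchy–Schwarz inequality yields
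$$\sigma/4\le\mathbf E\max\{Y,0\}\le\sigma\sqrt{\Pr[Y>0]}.$$
This proves (7).

When the event in (7) occurs, $\tilde\ell_j(y^0)\ge\tilde\ell_j(r)-2\widehat W$. The coefficients in Step 3 sum to 1 and $\tilde\ell_j$ is affine, so
$$\sum_{s=1}^S2^{-s}\tilde\ell_j(y^s)+2^{-S}\tilde\ell_j(y^0)\ge\tilde\ell_j(x)-2^{-S}\cdot2\widehat W=\tilde\ell_j(x)-1.$$
The left side is a convex combination. Hence some $s\in\{0,\dots,S\}$ has $\tilde\ell_j(y^s)\ge\tilde\ell_j(x)-1$, and so $f_j(y^s)\ge f_j(x)/2$.

Taking expectations and summing over $j\in G$ gives
$$\mathbf E\sum_{s=0}^Sf_G(y^s)\ge f_G(x)/32.$$
Some choice of $\pi$ and $s$ therefore gives the required product, and all choices are recorded. $\Box$

**Theorem 4.3.** *For every group size $z'\ge1$:*

1. *DR has ratio at most $1024\,\lceil z/z'\rceil\,(3+\log(1+W))$.*
2. *DR runs in deterministic time $2^{O(z')}N^{O(1)}$.*

*In particular, for $z\ge\log N$, the choice $z'=\lceil\log N\rceil$ gives a polynomial-time algorithm with ratio*
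$$O\!\left(\frac{z\log(2+W)}{\log N}\right)\le O\!\left(\frac{z\log\log z}{\log z}\right).$$

*Proof of Part 1:* By (6), $\mathrm{OPT}\le2\sum_GV_G$. So some group has $V_G\ge\mathrm{OPT}/(2\lceil z/z'\rceil)$. For this group, Theorem 4.2 and (6) give a recorded product $o$ with
$$\mathrm{score}(o)\ge\frac{f_G(o)}4\ge\frac{V_G}{512(S+1)}.$$

*Proof of Part 2:* The number $\xi$ is computed by maximizing each affine function coordinate by coordinate. Each group involves $O(z')$ values of $u$ and at most $\binom{5z'}{z'}\le2^{5z'}$ vectors $q$. Each pair requires one rational linear program and yields at most $S+P^4$ products. Scores are rational numbers of polynomial bit length, so they can be compared exactly.

The final assertion follows from $W=O(\log N)$, from $N\ge z$, and from the fact that $\log\log y/\log y$ is eventually decreasing. $\Box$

For $z<\log N$, the same choice of $z'$ gives ratio $O(\log(2+W))=O(\log\log N)$. We claim no improvement over PA when $z$ is constant.

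**Extending from Top-1 to Top-$k$:** Let $\rho$ be the ratio in Theorem 4.3, and let $\mathrm{OPT}_i$ be the $i$-th highest score. Fixing some attributes changes only the intercepts $\beta_j$, so DR has ratio $\rho$ on every subcube.

Following Lawler [1972], maintain a partition of the products not yet output into subcubes, with one DR candidate for each. In each round, output the best candidate. Split the rest of its subcube into at most $m$ subcubes, according to the first free attribute on which a product differs from that candidate.

Before round $i$, at least one of the $i$ best products has not been output. The candidate of its subcube has score at least $\mathrm{OPT}_i/\rho$, and hence so does the $i$-th output. Thus at most $1+km$ calls to DR give $k$ distinct products that meet the guarantee at every rank.

## 5. Related Work

**Item design:** The problem and the idea of grouping tags are due to Das, Das and Hristidis [2013]. Akchen and Mišić [2021] study logit-based share-of-choice design, in which customer types play the role of tags and the coefficients are arbitrary. They prove NP-hardness for two types, and inapproximability by a reduction from Independent Set. Equation (2) is an instance of their objective with equally weighted types, so Theorem 3.1 also applies to their model.

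**Feasible subsystems:** Amaldi and Kann [1995] relate constrained versions of the maximum feasible subsystem problem to Independent Set. Feige and Reichman [2006] prove $z^{1-\epsilon}$ hardness for systems of $z$ equations. Theorem 3.3, with the parameters of Section 3.4, gives ETH-hardness within $z/(\log z\,(\log\log z)^C)$ for $z$ inequalities $(Bx)_j\ge1$ with coefficients in $\{-1,0,1\}$. This holds over both nonnegative and binary variables.

**Hardness techniques:** Sampling the tests of a proof system to increase a gap goes back to Zuckerman [1996]. Chalermsook et al. [2013] combine related ideas with short PCPs to obtain trade-offs between running time and ratio. Lemma 3.2 uses the container method of Kleitman and Winston [1982], and is close in spirit to the satisfiability testers of Alon and Shapira [2003] and Blais and Seth [2024]. Its nearest predecessor is the subsampling theorem of Barak et al. [2011], whose sampling rate also depends logarithmically on the alphabet size. Soundness against lists of labels is studied in the parameterized setting by Guruswami et al. [2024].

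**Algorithmic techniques:** Groups of logarithmic size are a standard way to save a logarithmic factor [Halldórsson 2000]. Binary expansions are used for rounding in discrepancy theory [Lovász et al. 1986]. Inequality (7) and its derandomization follow the fourth moment method of Berger [1997].

## 6. Conclusions

For $z\ge\log N$, the best polynomial-time ratio for Tag Maximization on boolean data is $z/(\log z)^{1+o(1)}$ under ETH. For bounded weights it is $\Theta(z/\log N)$ under Gap-ETH. Three questions remain open. We do not know the correct power of $\log\log z$, whether the factor $\log(2+W)$ is necessary, or whether a comparable lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.
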